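# THE COST OF THE RECURSION TEST IN MULTILEVEL TRUST-REGION V-CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive trust-region methods move to a coarser level only if the restricted gradient satisfies $\|Rg\|\ge\kappa_g\|g\|$. The effect of this test on the V-cycle is determined for convex quadratic problems with Galerkin models and inactive trust regions, under the classical approximation property and for smoothing steps that are short and give a Cauchy-type decrease. Without the test, the number of cycles needed to halve the optimality gap is independent of the mesh size $h$. With it, the worst case is shown to grow like $h^{-\theta}$, where $\theta$ has exact order $\log\log(1/\kappa_g)/\log(1/\kappa_g)$ for small $\kappa_g$. The lower bound holds on the one-dimensional Poisson problem, with a specially designed stationary linear smoother. A cycle that keeps smoothing until the test holds is then analyzed. For coordinate minimization in arbitrary order, on diagonally dominant matrices with constant diagonal and with standard grid transfers, it loses at most a logarithmic factor whenever $\kappa_g<2/3$.

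**Keywords:** multilevel optimization, recursive algorithms, multigrid, worst-case complexity.

**AMS subject classifications.** 65K05, 65N55, 90C06, 90C60

**1. Introduction.** Multilevel optimization methods aim to inherit the defining property of multigrid solvers: a number of cycles that does not grow when the mesh is refined. They usually differ from these solvers in one detail. In the recursive multiscale trust-region (RMTR) method of Gratton, Sartenaer and Toint [5], a coarser level may be used only if the gradient $g$ and its restriction $Rg$ satisfy $\|Rg\|\ge\kappa_g\|g\|$. This test has been adopted in many later methods [3, 7, 10, 11, 12]. In the experiments of [5], where $\kappa_g=0.5$, it never failed.

Does the V-cycle remain mesh-independent when the test does fail? One would expect so, at least for small $\kappa_g$. A failure signals an oscillatory gradient, which smoothing removes in a few cycles. But each cycle spent on clearing one level may block a finer level, which then needs several cycles of its own. We show that these delays can multiply, and we determine by how much.

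Our results concern convex quadratics with Galerkin models on $r+1$ levels, under the assumptions of Section 2. We first give two examples in which the test makes the number of cycles exponential in $r$. We then prove, for small $\kappa_g$, an upper bound of the form $(CK)^{r/K}$ with $K$ of order $\log(1/\kappa_g)$, which matches the first example up to the constants. We finally show that a small change in the cycle removes the exponential growth.

Existing analyses of the test have other goals. The bound of [5, Theorem 4.10] covers nonconvex problems, but depends on the norm of the Hessians and on $\kappa_g^{-r}$. Ho, Kočvara and Parpas [7] and Vanmaele, Elshiaty and Petra [11] discuss the choice of $\kappa_g$ for two levels, with global bounds that depend on the conditioning and worsen as $\kappa_g$ decreases. Calandra et al. [3] and Tsipinakis and Voigt [10] show that multilevel methods retain the rates of their single-level counterparts. In our setting, the single-level argument based on Cauchy decrease gives $O(h^{-2})$ cycles, and we know of no better published bound for the V-cycle with the test.

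Switching between grids according to residual norms goes back to Brandt [2]. Our Lemma 2.1 is a form of the classical V-cycle argument of Braess and Hackbusch [1] and McCormick [8]. The potentials of Section 4 are built from the Moreau envelope [9], whose use as a Lyapunov function is familiar from Davis and Drusvyatskiy [4].

Section 2 describes the algorithm, Section 3 the examples, and Section 4 the upper bound. The main results are Theorems 3.2 and 4.2, which are combined in Corollary 4.3. The modified cycle is studied in Section 5, and Section 6 lists some open questions.

**2. The V-cycle and its recursion test.** We minimize a quadratic $f$ on $\Re^n$ with positive-definite Hessian $A=A_r$, and call $f(x)-\min f$ the *gap* at $x$. For $i=1,\ldots,r$, we are given full-rank prolongations $P_i:\Re^{n_{i-1}}\to\Re^{n_i}$, and we set

$$R_i=P_i^T,\qquad A_{i-1}=R_iA_iP_i,\qquad Q_{i-1}=P_r\cdots P_i,\qquad Q_r=I.$$

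These are the Galerkin models of [5]. A step $s$ at level $i$ may be viewed as replacing the fine iterate $x$ by $x+Q_is$. The gradient at level $i$ is always $g=Q_i^T\nabla f(x)$, and the step decreases $f$ by

$$\delta=-\langle g,s\rangle-\tfrac12\langle s,A_is\rangle .$$

The models being exact, all steps are accepted. We assume that the trust regions are never active and that the absolute gradient tolerances of [5] are zero. Recursion from level $i$ is then allowed exactly when

$$\|R_ig\|\ge\kappa_g\|g\|,\tag{2.1}$$

where $\kappa_g\in(0,1)$ and the norm is Euclidean. As in [5], a step computed without recursion is a *Taylor step*. The V-cycle of [5, Section 3.1] has the following pattern.

> **Algorithm 2.1: V($i$)**
>
> **Step 0: Coarsest level.** If $i=0$, minimize exactly at level 0 and return.
>
> **Step 1: Pre-smoothing.** Take a Taylor step.
>
> **Step 2: Model choice.** If (2.1) holds, call V($i-1$). Otherwise take a Taylor step.
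>
> **Step 3: Post-smoothing.** Take a Taylor step and return.

A *cycle* is a call to V($r$). Its *turning level* $b$ is the lowest level that it visits.

We assume that, at every level and for all $z$,

$$\|P_i\|\le1,\qquad\|z\|\le\kappa_P\|Q_iz\|,\qquad\|A_i\|\le\lambda_i,\tag{2.2}$$

where

$$\lambda_i=4^i\lambda_0.\tag{2.3}$$

We also assume the approximation property

$$\|Z_i\|\le\kappa_A/\lambda_i,\quad\text{where }Z_i\stackrel{\rm def}{=}A_i^{-1}-P_iA_{i-1}^{-1}R_i\succeq0\text{ and }Z_0\stackrel{\rm def}{=}A_0^{-1}.\tag{2.4}$$

Finally, every Taylor step at a level $i\ge1$ must satisfy

$$\|s\|\le\frac{\beta\|g\|}{\lambda_i}\quad\text{and}\quad\delta\ge\frac{\|g\|^2}{\beta\lambda_i}.\tag{2.5}$$

The letter $C$ denotes constants that depend only on $\kappa_P$, $\kappa_A$ and $\beta$.

Our *model problem* is the Dirichlet problem for the Laplacian on $(0,1)^d$, $d\le3$, with multilinear finite elements of size $h_i=2^{-i-1}$. Here $A_i$ is $h_i^{-d}$ times the stiffness matrix, $P_i$ is $2^{-d/2}$ times interpolation, and $\lambda_i$ is twice the diagonal entry of $A_i$. Conditions (2.2)–(2.4) are classical in this case [6].

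Condition (2.5) holds with $\beta=2$ for the gradient step $s=-g/\lambda_i$. It holds for conjugate gradients truncated at the radius $\beta\|g\|/\lambda_i$, if $\beta\ge2$. It also holds for the smoother of [5], a sweep of sequential coordinate minimization (SCM), in any order, if $A_i$ has at most $\nu$ nonzeros per row and diagonal entries at least $\lambda_i/\nu$. Indeed, one then has $\|g\|\|s\|\ge\delta\ge\lambda_i\|s\|^2/(2\nu)$ and $\|g\|\le\nu\lambda_i\|s\|$.

Let $Y_b=\sum_{i\ge b}Q_iZ_iQ_i^T$. The sum telescopes, so that

$$Y_0=A^{-1},\qquad Y_b=A^{-1}-Q_{b-1}A_{b-1}^{-1}Q_{b-1}^T\quad(b\ge1),\qquad\|Y_b\|\le2\kappa_A/\lambda_b.\tag{2.6}$$

LEMMA 2.1. *Consider a cycle with turning level $b$ that decreases $f$ by $D$. Let $\bar x$ be the iterate after its first step at level $b$, and let $\bar g=\nabla f(\bar x)$. Then $\langle\bar g,Y_b\bar g\rangle\le CD$. If $b=0$, the gap at the start of the cycle is at most $CD$.*

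*Proof.* Let $\delta_i$ be the decrease due to the first step at level $i\ge b$, and $g_i$ the level-$i$ gradient after it. By (2.2) and (2.5),

$$\|g_i\|^2\le\beta(1+\beta)^2\lambda_i\delta_i,\tag{2.7}$$

which is trivial if $i=0$. Since $Z_iA_iP_i=0$, steps at lower levels do not alter the value of $\langle g,Z_ig\rangle$ at level $i$. Hence $\langle\bar g,Y_b\bar g\rangle=\sum_{i\ge b}\langle g_i,Z_ig_i\rangle\le CD$. If $b=0$, the initial gap is at most $D+\frac12\langle\bar g,Y_0\bar g\rangle$. □

Without the test, every cycle has $b=0$ and therefore reduces the gap by a factor independent of $r$. Note that this argument does not use (2.3).

**3. Two slow examples.** The first example combines a standard hierarchy with a special smoother. The second does the opposite.

**3.1. The one-dimensional Poisson problem.** Consider the model problem with $d=1$, for which $A_i=h_i^{-2}\,{\rm tridiag}(-1,2,-1)$. Let $\kappa_g\le\frac12$, let $K\ge5\ln(2048/\kappa_g)$ be an integer, and let $r$ be a positive multiple of $K$. Then $K\ge42$, and

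$$G\stackrel{\rm def}{=}(3/2)^K\ge(2048/\kappa_g)^2.\tag{3.1}$$

We call the levels $0,K,2K,\ldots,r$ *stations*.

*The sine basis.* On each grid, let $v_k$ be the normalized vector sampling $\sin(k\pi\,\cdot)$. At level $i$, let $k<2^i$, $p=\cos^2(k\pi h_i/2)$ and $\tilde v_k=\pm v_{2^{i+1}-k}$. With the proper sign, the usual two-grid identities [6] read

$$A_iv_k=\lambda_i(1-p)v_k,\qquad A_i\tilde v_k=\lambda_ip\,\tilde v_k,\qquad P_iv_k=pv_k+(1-p)\tilde v_k.\tag{3.2}$$

The remaining vector $v_{2^i}$ has eigenvalue $\lambda_i/2$ and is annihilated by $R_i$. It follows that

$$R_iv_k=pv_k\quad\text{and}\quad A_iP_iA_{i-1}^{-1}v_k=v_k+\tilde v_k.\tag{3.3}$$

Thus a recursive call that changes the gradient at level $i-1$ by $v_k$ changes the gradient at level $i$ by $v_k+\tilde v_k$.

We write $w_j=v_{2^j}$. At level $i$, the corresponding value of $p$ is $p_{i-j}$, where $p_m=\cos^2(2^{-m-2}\pi)$. We have

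$$p_0=\tfrac12,\qquad p_1>0.85,\qquad\sum_{m\ge k}(1-p_m)\le4^{-k}.\tag{3.4}$$

*The Taylor steps.* Steps 1 and 2 use $s=-g/\lambda_i$, which multiplies the gradient's component along $v_k$ by $\cos^2(k\pi h_i/2)$. Step 3 uses $s=A_i^{-1}(g^+-g)$, where $g^+$ is defined as follows. Components with $k>2^i$ are annihilated. The coefficients $(\xi,\zeta)$ of $(w_{i-1},w_i)$ are replaced by

$$\Big(p_1\xi,\ \frac{\xi+\zeta}2\Big)\ \text{ if $i-1$ is a station,}\qquad\Big(0,\ \frac{3\xi+\zeta}2\Big)\ \text{ otherwise.}\tag{3.5}$$

All other components are treated as in Step 1. On the way up, each station therefore emits a component that travels to the next station and grows by a factor $3/2$ per level.

These steps satisfy (2.5) with $\beta=8$. By orthogonality, this can be checked separately on each of the other eigenvectors, where it is immediate, and on the plane of (3.5). Since $1/(1-p_1)=4+2\sqrt2$, the two maps in (3.5) give

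$$2\lambda_i\delta=(1+p_1)\xi^2+2\zeta^2-\tfrac12(\xi+\zeta)^2\quad\text{and}\quad2\lambda_i\delta=(4+2\sqrt2)\xi^2+2\zeta^2-\tfrac12(3\xi+\zeta)^2 .$$

Both expressions are at least $0.3(\xi^2+\zeta^2)$, the second because $3\xi\zeta\le2\xi^2+\frac98\zeta^2$. The vectors $\lambda_is$ are $(-\xi,\xi-\zeta)$ and $(-(4+2\sqrt2)\xi,\,3\xi-\zeta)$, whose norms are at most $8\|(\xi,\zeta)\|$.

We now follow one cycle. Suppose that it starts from the fine gradient $\sum_jy_jw_j$, where $j$ runs over the stations and all $y_j$ are positive. For a station $j\ge K$, define

$$u_j=\Big(\sum_{l<j}y_l^2\Big)^{1/2}\quad\text{and}\quad\rho_j=y_j/u_j .$$

A superscript $+$ indicates values at the end of the cycle.

LEMMA 3.1. *The following statements hold.*

1. *The test holds at every visited level that is not a station. At a visited station $j\ge K$, it holds if $\rho_j\le1$ and fails if $\rho_j>4/\kappa_g$.*
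2. *If the turning level satisfies $b\ge K$, the final gradient has the same form as the initial one, and*

$$(1-3\cdot4^{j-b})\,y_j\le y_j^+\le y_j\qquad(j<b),\tag{3.6}$$

$$y_b/22\le y_b^+\le y_b/2,\tag{3.7}$$

$$G/460\le\rho_j^+\le2G\qquad(j>b).\tag{3.8}$$

*Proof.* [*1.*] For a station $j$ and a visited level $i\ge j$, let $a_{i,j}$ and $o_{i,j}$ be the coefficients of $w_j$ on entry to and on exit from level $i$. Then $a_{r,j}=y_j$ and $a_{i-1,j}=p_{i-j}^2a_{i,j}$, so that $y_j/2\le a_{i,j}\le y_j$ by (3.4).

If $i$ is not a station, the tested gradient has no component along $w_i$, and $\|R_ig\|\ge p_1\|g\|$. At a station $j$, its component along $w_j$ lies in $[y_j/4,y_j/2]$, and $u_j/2\le\|R_jg\|\le u_j$. The test thus fails if $\rho_j>4/\kappa_g$. If $\rho_j\le1$, the component along $w_j$ is no larger than the norm of the rest, and $\|R_jg\|\ge p_1\|g\|/\sqrt2\ge\frac12\|g\|$.

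[*2.*] Step 3 removes the vectors $\tilde v_k$ created by (3.3). If $l$ is not a station, the coefficient of $w_l$ is zero on the way down, and (3.5) resets it to zero at level $l+1$ on the way up. The form of the gradient is therefore preserved.

For $i>\max[j,b]$ and $p=p_{i-j}$, (3.3) gives

$$o_{i,j}=p\,(p\,a_{i,j}+o_{i-1,j}-a_{i-1,j})=p\,o_{i-1,j}+p^2(1-p)\,a_{i,j}.\tag{3.9}$$

Using (3.4) and $o_{r,j}=y_j^+$, we deduce that

$$\tfrac34\,o_{i,j}\le y_j^+\le o_{i,j}+\tfrac14\,y_j\qquad(i\ge\max[j,b]).\tag{3.10}$$

If $j<b$, the ratio $\tau_i=o_{i,j}/a_{i,j}$ starts from $\tau_b=p_{b-j}^3$ and satisfies $\tau_i=p^2(1-p+p\tau_{i-1})\in[p^2\tau_{i-1},1]$. With (3.4), this proves (3.6). Next, $o_{b,b}=a_{b,b}/8$, and (3.10) yields (3.7).

Now let $j>b$ and $l=j-K$. Let $\xi$ be the coefficient of $w_l$ just before Step 3 at level $l+1$. By (3.3) and (3.5),

$$o_{j,j}=\tfrac14a_{j,j}+\tfrac13G\xi .$$

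Inductively, all these quantities are positive, and $o_{j,j}\ge y_j/16$ for every station $j\ge b$. In particular, $y_j^+\ge y_j/22$ for every station. Since $o_{l,l}\le\xi=o_{l+1,l}/p_1$, (3.10) gives $y_l^+/5\le\xi\le2y_l^+$, and then

$$Gy_l^+/20\le y_j^+\le y_j/2+Gy_l^+ .\tag{3.11}$$

The test held at level $j$, so $\rho_j^+\le11\rho_j+G\le44/\kappa_g+G\le2G$. It failed at level $b$, so $\rho_b^+\ge\rho_b/22\ge1/22$. Finally, if $\rho_l^+\ge1/22$, then $u_j^+\le23y_l^+$, and (3.11) gives $\rho_j^+\ge G/460\ge1$. Induction on $j$ completes the proof of (3.8). □

We may now count the cycles.

THEOREM 3.2. *Let $\kappa_g\le\frac12$, and choose $K$, $r$ and the Taylor steps as above. There is a starting point for the one-dimensional model problem from which Algorithm 2.1 needs more than $(K/16)^{r/K}$ cycles to halve the gap.*

*Proof.* Start from $y_j=(3/2)^j$, and consider only the cycles that precede the first visit to level 0. Their turning levels are stations. For a station $j\ge K$, the cycles turning below $j$ cut this sequence into pieces, possibly empty, which we call *$j$-runs*. By (3.8) and the choice of starting point, each $j$-run begins with $G/460\le\rho_j\le2G$.

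We show, by downward induction on $j$, that each $j$-run contains between $K/16$ and $2K$ cycles turning at $j$. Assume this for all stations above $j$. A $(j+K)$-run then contains at most $(2K+1)^l$ cycles turning at $j+lK$. By (3.6), it multiplies each of $y_0,\ldots,y_j$ by a factor that is at most 1 and at least

$$1-3\sum_{l\ge1}\Big(\frac{2K+1}{4^K}\Big)^l\ge0.9.\tag{3.12}$$

A $j$-run alternates between $(j+K)$-runs, which are empty if $j=r$, and single cycles turning at $j$. The former multiply $\rho_j$ by a factor in $[0.9,1/0.9]$. The latter multiply it by a factor in $[1/22,0.5/0.9]$, by (3.6) and (3.7). When level $j$ is next visited after $k$ cycles of the run have turned there, we thus have

$$\frac{G}{512}\,25^{-k}\le\rho_j\le3G\,(2/3)^k .$$

By Lemma 3.1 and (3.1), the test fails if $25^k<\sqrt G$, and hence if $k<K/16$. It holds if $k\ge K+3$. This completes the induction.

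Each cycle turning at a station $j<r$ is preceded by its own $(j+K)$-run. The initial $K$-run therefore has at least $(K/16)^{r/K}$ cycles. Throughout this run $y_0\ge0.9$, by (3.12) with $j=0$.

Let $E$ be the initial contribution of $w_0$ to the gap. The eigenvalue of $w_j$ is at least $4^{j+1}/\pi^2$ times that of $w_0$. The initial gap is thus at most $E\big(1+\frac{\pi^2}4\sum_{j\ge K}(9/16)^j\big)\le1.5E$, whereas the gap stays above $0.81E$ during the run. □

**3.2. Gradient smoothing on a less favourable hierarchy.** The same phenomenon occurs with the plain gradient step, and from the first levels on, if $\kappa_A$ may depend on $\kappa_g$ and the levels are widely separated.

THEOREM 3.3. *For each $\kappa_g\in(0,1)$, there is a $\kappa_A$ with the following property. For every $r$, there are a hierarchy satisfying (2.2) with $\kappa_P=1$ and (2.4), though not (2.3), and a starting point, for which Algorithm 2.1 with $s=-g/\lambda_i$ needs at least $2^r$ cycles to halve the gap.*

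*Proof.* Set $\chi=(1-\kappa_g^2)^{1/2}/\kappa_g$, $c=\chi/(1+4\chi)$ and $\omega=(2+9\chi)/c$. Level $i$ has coordinates $0,\ldots,i$, and $R_i$ deletes the last of them. Let $A=L\,{\rm diag}(\Lambda^j)L^T$, where $L$ is lower triangular with entries $[L]_{lj}=\omega^{l-j}$. Then $Z_i=\Lambda^{-i}z_iz_i^T$, where $z_0=e_0$ and $z_i=e_i-\omega e_{i-1}$. As $\Lambda^{-i}A_i\to e_ie_i^T$ for $\Lambda\to\infty$, the assumptions hold for large $\Lambda$, with $\lambda_i=2\Lambda^i$ and $\kappa_A=2(1+\omega^2)$.

Let $g$ be the fine gradient and $u_i$ the norm of $([g]_0,\ldots,[g]_{i-1})$. Start from a fixed $g$ with $[g]_0=1$ and

$$|[g]_i|>2\chi u_i\tag{3.13}$$

for all $i\ge1$. Suppose that the conclusion fails along a sequence $\Lambda\to\infty$. Passing to a subsequence, we may assume that the outcomes of all tests in the first $2^r-1$ cycles do not depend on $\Lambda$.

Until level 0 is reached, the gradients then converge to those of a limit process. In it, a Taylor step at level $i$ subtracts $\frac12\omega^{l-i}[g]_i$ from $[g]_l$ for each $l\ge i$, and changes nothing else. A visit to level $i$ begins with $|[g]_i|\le2\chi u_i$ if it recurses, and with $|[g]_i|\ge2\chi u_i$ if it does not.

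Consider a visit to level $i\ge1$ that does not reach level 0. Let $U$ be the larger of the initial and final values of $u_{i+1}$. We claim that the visit changes $[g]_i$ by at least $cU$, and that it ends with (3.13) if it recurses.

Without recursion, $[g]_i$ is divided by 8, and its initial value satisfies $U\le(1+1/(2\chi))|[g]_i|$. This gives the claim. With recursion, apply the claim inductively to the inner visit, with $U'$ in place of $U$. That visit changes $[g]_i$ by $\omega$ times the change in $[g]_{i-1}$. The final value $y$ of $[g]_i$ thus satisfies

$$|y|\ge\tfrac12(\omega c-\chi)U'=(1+4\chi)U',$$

which gives (3.13). The initial value is at most $2\chi U'\le|y|/2$ in modulus, and $U\le2|y|$. The change is therefore at least $U/4\ge cU$, as claimed.

Steps above level $i$ do not affect (3.13). Every recursing visit to level $i$ is hence preceded by one that does not recurse, and level 0 cannot be reached before cycle $2^r$. Until then $[g]_0=1$ in the limit, so the gap $\frac12\sum_j\Lambda^{-j}\langle z_j,g\rangle^2$ tends to $\frac12$ at every iterate. This is a contradiction. □

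**4. Worst-case complexity.** We return to assumptions (2.2)–(2.5) and show that the first example is essentially the worst possible. A cycle that turns early may hardly reduce the gap, so we need a measure of progress for each scale. For $\sigma\ge0$ and $g=\nabla f(x)$, define

$$\Phi_\sigma(x)=\max_v\Big[f(x)-f(x+v)-\frac\sigma2\|v\|^2\Big]=\tfrac12\langle g,(A+\sigma I)^{-1}g\rangle .$$

The function $M_\sigma=f-\Phi_\sigma$ is the Moreau envelope of $f$. It is a convex quadratic, and

$$m\stackrel{\rm def}{=}\nabla M_\sigma=\sigma(A+\sigma I)^{-1}g,\qquad\|m\|^2\le\langle g,m\rangle=2\sigma\Phi_\sigma,\qquad\|\nabla^2M_\sigma\|\le\sigma.\tag{4.1}$$

Let $\phi_0=\Phi_0$ be the gap. For $j\ge1$, let $\phi_j=\Phi_\sigma$ with $\sigma=\kappa_g\lambda_j$. If $8\kappa_g\kappa_A\le3$, then $\phi_0\le4\phi_1$ by (2.6), and hence

$$\phi_j\le\phi_i\le4^{j-i}\phi_j\qquad(0\le i\le j\le r).\tag{4.2}$$

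In this section we set $K=\lfloor\log_4(1/\kappa_g)\rfloor$. The key observation is that a cycle contracts the measures of the $K$ levels below its turning level, although it does not visit them.

LEMMA 4.1. *There are $\kappa_0\in(0,\frac14]$ and $\gamma\in(0,1)$, depending only on $\kappa_P$, $\kappa_A$ and $\beta$, such that, if $\kappa_g\le\kappa_0$, every cycle from $x$ to $x^+$ with turning level $b$ satisfies*

$$\phi_j(x^+)\le\begin{cases}\phi_j(x)&\text{if }j<b-K,\\(1-\gamma)\,\phi_j(x)&\text{if }b-K\le j\le b,\\4^{j-b}\,\phi_j(x)&\text{if }j>b.\end{cases}\tag{4.3}$$

*Proof.* We use the notation of Lemma 2.1. Suppose first that $1\le j\le b$, and let $\sigma=\kappa_g\lambda_j$. The test fails at $\bar x$, so (2.7) gives

$$\|Q_{b-1}^T\bar g\|^2\le C\kappa_g^2\lambda_bD.\tag{4.4}$$

By (2.6), any $v$ can be written as $v=Y_bAv+Q_{b-1}z$. Write $\|v\|_A^2=\langle v,Av\rangle$. Since $0\preceq Y_b\preceq A^{-1}$, we have $\langle Av,Y_bAv\rangle\le\|v\|_A^2$. Lemma 2.1, (2.6) and (2.2) then yield

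$$|\langle\bar g,Y_bAv\rangle|\le C\sqrt D\,\|v\|_A\quad\text{and}\quad\|z\|\le C\big(\|v\|+\lambda_b^{-1/2}\|v\|_A\big).$$

Combined with (4.4), these bounds give $|\langle\bar g,v\rangle|\le C\sqrt D\,(\|v\|_A+\kappa_g\lambda_b^{1/2}\|v\|)$, and therefore

$$\Phi_\sigma(\bar x)\le CD\,(1+\kappa_g^2\lambda_b/\sigma).\tag{4.5}$$

By (2.5), a step at level $i$ has length at most $(\beta^3\delta/\lambda_i)^{1/2}$. The cycle takes at most three Taylor steps at each level $i\ge b$. By (2.2), (2.3) and the Cauchy-Schwarz inequality, all its iterates thus lie within a distance $C(D/\lambda_b)^{1/2}$ of $\bar x$. For any such iterate $x'$, (4.1) and (4.5) imply that

$$|M_\sigma(x')-M_\sigma(\bar x)|\le CD\Big[\Big(\frac\sigma{\lambda_b}+\kappa_g^2\Big)^{1/2}+\frac\sigma{\lambda_b}\Big]\le C\sqrt{\kappa_g}\,D\le\frac D4,$$

provided $\kappa_0$ is small enough. As $\Phi_\sigma=f-M_\sigma$, we obtain

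$$\phi_j(x^+)\le\phi_j(x)-\tfrac12D\quad\text{and}\quad\phi_j(x)\le\Phi_\sigma(\bar x)+\tfrac54D\le CD\,(1+\kappa_g4^{b-j}).\tag{4.6}$$

Since $\kappa_g4^K\le1$, this proves the first two cases of (4.3) for $j\ge1$.

For $j=0$, we have $\phi_0(x^+)=\phi_0(x)-D$. Moreover, $\phi_0(x)\le CD$ whenever $b\le K$. This follows from Lemma 2.1 if $b=0$, and otherwise from $\phi_0\le4\phi_1$ and (4.6).

Finally, if $j>b$, then (4.2) gives $\phi_j(x^+)\le\phi_b(x^+)\le\phi_b(x)\le4^{j-b}\phi_j(x)$. □

Only cycles that turn below $j$ can increase $\phi_j$. We may thus bound the number of cycles turning in each group of $K$ levels in terms of those turning further down.

THEOREM 4.2. *Assume (2.2)–(2.5) and $\kappa_g\le\kappa_0$. Then, for every $\epsilon\in(0,1)$, Algorithm 2.1 reduces the gap to $\epsilon$ times its initial value in at most*

$$\Big(1+\frac{\ln(1/\epsilon)}\gamma\Big)\Big(\frac{6K}\gamma\Big)^{\lfloor r/K\rfloor}$$

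*cycles, where $K=\lfloor\log_4(1/\kappa_g)\rfloor$.*

*Proof.* Suppose that this reduction has not been achieved after $T$ cycles. Let $N_p$ be the number of these cycles whose turning level is less than $pK$, so that $N_0=0$. Fix $j=pK\le r$. By (4.2), the final value of $\phi_j$ exceeds $4^{-j}\epsilon$ times its initial value.

The sum of $j-b$ over all cycles with $b<j$ equals $\sum_{i=1}^j\#\{\text{cycles with }b<i\}$, which is at most $K(N_1+\cdots+N_p)$. Multiplying the inequalities (4.3) and using $\ln4<2$, we obtain

$$\gamma\,(N_{p+1}-N_p)\le\ln(1/\epsilon)+2K\sum_{q=1}^p(N_q+1).\tag{4.7}$$

Let $a=1+\ln(1/\epsilon)/\gamma$ and $B=6K/\gamma$. The case $p=0$ gives $N_1+1\le a$. If $N_q+1\le aB^{q-1}$ for $1\le q\le p$, then (4.7) gives

$$N_{p+1}+1\le aB^{p-1}(2+4K/\gamma)\le aB^p .$$

Since $T=N_{p+1}$ for $p=\lfloor r/K\rfloor$, we conclude that $T+1\le aB^{\lfloor r/K\rfloor}$. □

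Combining Theorems 3.2 and 4.2 answers the question of the introduction.

COROLLARY 4.3. *Fix $\kappa_P$, $\kappa_A$ and $\beta$, at least as large as in Section 3.1. Let $T(r,\kappa_g)$ be the largest number of cycles that Algorithm 2.1 needs to halve the gap, over all starting points and all hierarchies and Taylor steps satisfying (2.2)–(2.5). There are $c_1,c_2>0$ such that, for all sufficiently small $\kappa_g$,*

$$c_1\frac{\ln\ln(1/\kappa_g)}{\ln(1/\kappa_g)}\le\limsup_{r\to\infty}\frac{\log_2T(r,\kappa_g)}r\le c_2\frac{\ln\ln(1/\kappa_g)}{\ln(1/\kappa_g)} .$$

*Proof.* Apply Theorem 3.2 with $K=\lceil5\ln(2048/\kappa_g)\rceil$, and Theorem 4.2 with $\epsilon=\frac12$. □

Three comments are in order.

1. As $h$ is proportional to $2^{-r}$, the limit superior is the exponent $\theta$ of the abstract. Condition (2.5) at the finest level only guarantees $\theta\le2$. The true exponent tends to zero with $\kappa_g$, but is positive for every $\kappa_g\in(0,\frac12]$.
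2. Here a small $\kappa_g$ is beneficial, whereas the bounds of [5, 7, 11] deteriorate as $\kappa_g$ decreases.
3. For $\kappa_g\le\frac12$, a mesh-independent worst case requires $\kappa_g$ to decrease like a power of $h$. Theorem 4.2 shows that $\kappa_g\le\min[\kappa_0,4^{-r-1}]$ is sufficient. Theorem 3.2 with $K=r$ shows that more than $r/16$ cycles may be needed if $\kappa_g\ge2048e^{-r/5}$.

**5. A V-cycle that waits.** The delays multiply because a failed test sends the algorithm back to the finest level. This suggests staying at the current level instead.

> **Algorithm 5.1: WAIT($i$)**
>
> **Step 0: Coarsest level.** If $i=0$, minimize exactly at level 0 and return.
>
> **Step 1: Pre-smoothing.** Let $g^{\rm in}$ be the current gradient. Take one or more Taylor steps, stopping as soon as (2.1) holds or $\|g\|\le2^{-i}\|g^{\rm in}\|$.
>
> **Step 2: Model choice.** If (2.1) holds, call WAIT($i-1$).
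>
> **Step 3: Post-smoothing.** Take a Taylor step and return.

This cycle still recurses only when (2.1) holds. To bound the length of Step 1, we assume that restriction nearly preserves the norm of smooth vectors, in the sense that

$$I-P_iR_i\preceq\kappa_RA_i/\lambda_i.\tag{5.1}$$

For the model problem with $d=1$, this holds with $\kappa_R=2$. Indeed, on the plane of (3.2), $2A_i/\lambda_i-I+P_iR_i$ is the outer product of $(1-p,p)$ with itself, and it vanishes on $v_{2^i}$. The cases $d=2,3$ follow by taking tensor products, since the scaled mass matrices are uniformly positive definite.

The SCM sweeps of [5] begin at the largest gradient component, so their order changes from one sweep to the next. The second case of the next lemma allows for this.

LEMMA 5.1. *Assume (2.2) and (5.1). Let $g_0,\ldots,g_k$ be consecutive gradients at level $i$, linked by Taylor steps, at all of which (2.1) fails. Suppose that one of the following holds:*

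1. *the steps satisfy (2.5) and $\kappa_g<\beta^{-2}$;*
2. *$A_i$ is diagonally dominant with constant diagonal $\lambda_i/2$, the steps are SCM sweeps in arbitrary orders, and $\kappa_g<2/3$.*

*Then $\|g_k\|\le\kappa_Wq^k\|g_0\|$, where $\kappa_W$ and $q<1$ depend only on $\kappa_g$, $\kappa_R$ and, in the first case, $\beta$.*

*Proof.* We drop the level index, and define $\Phi=\Phi_\sigma$ and $m$ for the model at this level. Here $\sigma=\eta\lambda/\kappa_R$, with $\eta>0$ small. Splitting $g$ as $(g-m)+m$, and using (5.1) and $Am=\sigma(g-m)$, we find that

$$\|g\|^2-\|Rg\|^2\le(1+\eta)\|g-m\|^2+\Big(1+\frac1\eta\Big)\frac{\kappa_R}\lambda\langle m,Am\rangle=(1+\eta)\big(\|g\|^2-\langle g,m\rangle\big).$$

With $\kappa^2=\kappa_g^2+\eta$, failure of the test and (4.1) therefore imply

$$\|m\|^2\le2\sigma\Phi\le\kappa^2\|g\|^2.\tag{5.2}$$

Since $2\sigma\Phi\le\|g\|^2\le2(\lambda+\sigma)\Phi$, it suffices to show that each step decreases $\Phi$ by a fixed positive multiple of $\|g\|^2/\lambda$. By convexity of $M_\sigma$,

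$$\Phi-\Phi^+\ge\delta+\langle m,s\rangle.\tag{5.3}$$

[*1.*] The right-hand side of (5.3) is at least $(\beta^{-1}-\beta\kappa)\|g\|^2/\lambda$, which suffices for small $\eta$.

[*2.*] Scale the problem so that $\lambda=2$, and write $A=I-W-W^T$, where $[W]_{jl}$ is nonzero only if coordinate $l$ comes after $j$ in the sweep. With $t=-s$, we have

$$g=(I-W^T)t,\qquad g^+=Wt,\qquad\delta=\tfrac12\|t\|^2\le\langle g,t\rangle,$$

and thus $\|t\|\le2\|g\|$. Diagonal dominance gives $[Wt]_j^2\le\sum_l|[W]_{jl}|\,[t]_l^2$, and likewise for $W^T$. Summing, we get $\|Wt\|^2+\|W^Tt\|^2\le\|t\|^2$. Hence

$$\|g\|^2+\|g^+\|^2\le3\|t\|^2-\langle t,Bt\rangle,\quad\text{where }0\preceq B\stackrel{\rm def}{=}2I-A\preceq2I .$$

Expanding $\langle t-\frac32m,B(t-\frac32m)\rangle\ge0$ and using $\|Am\|\le\sigma\|g\|$, we obtain

$$\langle t,Bt\rangle\ge6\langle m,t\rangle-6\sigma\|g\|^2-\tfrac92\|m\|^2 .$$

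With (5.3) and (4.1), the last two displays give

$$(1-6\sigma)\|g\|^2+\|g^+\|^2\le6(\Phi-\Phi^+)+9\sigma\Phi=\big(6+\tfrac92\sigma\big)(\Phi-\Phi^+)+\tfrac92\sigma(\Phi+\Phi^+).$$

By (5.2), applied at both $g$ and $g^+$, the last term is at most $\frac94\kappa^2(\|g\|^2+\|g^+\|^2)$. Since $\kappa_g<2/3$, we may choose $\eta$ so that $\frac94\kappa^2+6\sigma<1$, and the required decrease follows. □

THEOREM 5.2. *Assume (2.2)–(2.5) and (5.1), and suppose that one of the two cases of Lemma 5.1 applies at all levels $i\ge1$. Then each call to WAIT($r$) reduces the gap by a fixed factor and takes $O(i)$ Taylor steps at each level $i\ge1$, with constants independent of $r$.*

*Proof.* The first Taylor step at a level multiplies the gradient norm by at most $1+\beta$. By Lemma 5.1, Step 1 therefore ends after $O(i)$ steps.

Let $b$ be the turning level and $D$ the decrease in the cycle. Let $\bar g$ be the fine gradient after Step 1 at level $b$, or after Step 0 if $b=0$. The proof of Lemma 2.1, applied to the last pre-smoothing step at each level, gives $\langle\bar g,Y_b\bar g\rangle\le CD$. If $b\ge1$, then (2.4) gives $\|A_{b-1}^{-1}\|\le2\kappa_A/\lambda_0$, and the stopping rule yields

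$$\langle\bar g,(A^{-1}-Y_b)\bar g\rangle\le\frac{2\kappa_A}{\lambda_0}\,4^{-b}\|g^{\rm in}\|^2\le2\kappa_A\beta D .$$

In either case, the initial gap is at most $CD$. □

The matrices of the model problem are diagonally dominant with constant diagonal. With SCM smoothing and the value $\kappa_g=0.5$ of [5], Algorithm 5.1 thus reduces the gap of that problem by a factor $\epsilon\le\frac12$ in $O(n\log n\,\log(1/\epsilon))$ operations.

We finally verify that the constant $2/3$ is not an artifact of the proof.

THEOREM 5.3. *The second case of Lemma 5.1 is false for every $\kappa_g>2/3$.*

*Proof.* In $\Re^6$, let $e$ be the vector of all ones, and let $S_0$ exchange the coordinates within the pairs $(1,2)$, $(3,4)$ and $(5,6)$. For small $\mu,\alpha>0$, set

$$A=I-(1-\mu)\Big[(1-\alpha)S_0+\frac\alpha5(ee^T-I)\Big]\quad\text{and}\quad R=e^T/\sqrt6 .$$

Then $Ae=\mu e$ and $A\succeq\alpha I$ on $e^\perp$, so (5.1) holds with $\kappa_R=2/\alpha$ for every $\mu$.

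Alternate between the orders $(1,2,3,4,5,6)$ and $(1,2,3,4,6,5)$. Each coordinate minimization acts on the gradient by a nonnegative matrix with column sums in $[1-\mu,1]$. By the Perron-Frobenius theorem, the double sweep has a nonnegative eigenvector $g$ of unit sum, with eigenvalue in $[(1-\mu)^{12},1]$.

Let first $\mu\to0$ and then $\alpha\to0$, along subsequences for which $g$ converges. For $\mu=0$, the vector $g$ is fixed by the double sweep. The two steps $-t$ and $-t'$ then satisfy $A(t+t')=0$, so $t+t'$ is a multiple of $e$. Both properties persist at $\alpha=0$.

At $\alpha=0$, a sweep moves the sum of each pair onto its first visited coordinate. If these sums are $c_1,c_2,c_3$, then

$$t=(c_1,c_1,c_2,c_2,0,c_3)\quad\text{and}\quad t'=(c_1,c_1,c_2,c_2,c_3,0).$$

Hence $(c_1,c_2,c_3)=(\frac14,\frac14,\frac12)$, and $\|Rg\|^2/\|g\|^2=\frac16\big/\frac38=\frac49$ after either sweep.

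If $\kappa_g>2/3$, continuity provides a fixed $\alpha>0$ and arbitrarily small $\mu$ for which the test fails after every sweep. The gradient then decays no faster than $(1-\mu)^{12}$ per double sweep, so no $q<1$ depending only on $\kappa_g$ and $\kappa_R$ can exist. □

**6. Comments and perspectives.** Under assumptions that make the classical V-cycle mesh-independent, the recursion test can cost a power of the mesh size, and we have found the order of that power for small $\kappa_g$. Under the conditions of Section 5, waiting for the test reduces the loss to a logarithmic factor.

These are worst-case statements, and we have not optimized the constants. Theorem 3.2 requires far more levels than are used in practice, and Theorem 3.3 requires widely separated scales. Neither conflicts with the good numerical behaviour reported in [5].

Several questions remain open. We do not know whether Algorithm 2.1 can be slow on the Poisson problem with SCM smoothing and $\kappa_g<2/3$. The constant $\kappa_0$ of Theorem 4.2 is small, and its best value is unknown. Our upper bounds also leave out nonquadratic objectives and active trust regions. Since the measures $\Phi_\sigma$ remain meaningful for weakly convex functions when $\sigma$ is large enough, they may be useful in that setting too.

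**REFERENCES**

[1] D. Braess and W. Hackbusch. A new convergence proof for the multigrid method including the V-cycle. *SIAM Journal on Numerical Analysis*, 20(5):967–975, 1983.

[2] A. Brandt. Multi-level adaptive solutions to boundary-value problems. *Mathematics of Computation*, 31(138):333–390, 1977.

[3] H. Calandra, S. Gratton, E. Riccietti, and X. Vasseur. On high-order multilevel optimization strategies. *SIAM Journal on Optimization*, 31(1):307–330, 2021.

[4] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1):207–239, 2019.

[5] S. Gratton, A. Sartenaer, and Ph. L. Toint. Recursive trust-region methods for multiscale nonlinear optimization. *SIAM Journal on Optimization*, 19(1):414–444, 2008.

[6] W. Hackbusch. *Multi-Grid Methods and Applications*. Springer Verlag, Berlin, 1985.

[7] C. P. Ho, M. Kočvara, and P. Parpas. Newton-type multilevel optimization method. arXiv:1911.11366, 2019.

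[8] S. F. McCormick. Multigrid methods for variational problems: general theory for the V-cycle. *SIAM Journal on Numerical Analysis*, 22(4):634–643, 1985.

[9] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[10] N. Tsipinakis and M. Voigt. Global $\mathcal O(k^{-2})$ convergence of multilevel gradient-regularized Newton methods. arXiv:2610.35195, 2026.

[11] F. Vanmaele, Y. Elshiaty, and S. Petra. Multilevel optimization: geometric coarse models and convergence analysis. arXiv:2505.11104, 2025.

[12] Z. Wen and D. Goldfarb. A line search multigrid method for large-scale nonlinear optimization. *SIAM Journal on Optimization*, 20(3):1478–1503, 2010.
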